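# Instability of Q-Learning Through Design and Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ways to tame Q-learning with linear function approximation are to design a matrix gain, and to train with a nearly greedy, or "optimistic", policy. This paper asks whether they can be used together. The gain considered is the least-squares gain $g(\sum\psi\psi^\intercal)^{-1}$, which for a tabular basis is Watkins' step-size $g/(\text{number of visits})$.

Let $d$ be the dimension of the basis, $\gamma$ the discount factor and $p$ the probability of the greedy action, with $\gamma_\varepsilon:=\gamma/\sqrt p<1$. There are three conclusions.

**1.** The estimates are almost surely bounded, for every model and basis satisfying the usual rank condition, if and only if
$$g\ \ge\ \frac{1-1/d}{2(1-\gamma_\varepsilon)} .$$
Divergence is caused by a gain that is too *small*. The classical choice $g=1$ is safe exactly when $\gamma_\varepsilon\le\frac12+\frac1{2d}$.

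**2.** Below this threshold the estimates can grow polynomially, and the worst-case exponent is exactly $\frac{d-1}{2}-gd(1-\gamma_\varepsilon)$. In the examples the same recursion converges under purely random training, so optimism is what destabilizes it.

**3.** With $g=1/(1-\gamma_\varepsilon)$, the learned Q-function obeys a mean-square bound that does not depend on the basis or the dynamics.

## 1 Introduction

Consider a Markov decision process with finite state space $\mathsf X$, a set $\mathsf U$ of $m\ge2$ actions, cost $c$, and discount factor $\gamma\in(0,1)$. Its Q-function is to be approximated by $Q^\theta=\theta^\intercal\psi$, where $\psi:\mathsf X\times\mathsf U\to\mathbb R^d$. Write $\underline Q^\theta(x)=\min_uQ^\theta(x,u)$, $Z_n=(X_n,U_n)$ and $\psi_n=\psi(Z_n)$. The temporal difference is
$$\mathcal D_{n+1}=c(Z_n)+\gamma\,\underline Q^{\theta_n}(X_{n+1})-Q^{\theta_n}(Z_n).$$

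Meyn [1] proved that the scalar-gain recursion
$$\theta_{n+1}=\theta_n+\alpha_{n+1}\psi_n\mathcal D_{n+1}\tag{1}$$
is bounded when the training policy is close to greedy. The other theme of [1] is the design of matrix gains, studied there mainly for training that does not depend on the estimates.

The first matrix gain to appear in [1] is the one used in tabular Q-learning [2], which divides each update by a visit count. Its extension to a general basis is
$$S_{n+1}=S_n+\psi_n\psi_n^\intercal,\qquad \theta_{n+1}=\theta_n+g\,S_{n+1}^{-1}\psi_n\mathcal D_{n+1},\tag{2}$$
with $g>0$ and $S_0$ positive definite. This is the fixed-point Kalman filter of Choi and Van Roy [3], applied to Q-learning. For $g=1$, the estimate $\theta_n$ is the regularized least-squares fit to all of the targets computed so far.

There is good reason to expect this gain to help. The recursion is invariant under a change of basis. If the basis is complete and $S_0=\sum_z\psi(z)\psi(z)^\intercal$, it is tabular Q-learning in other coordinates. It therefore disposes of the version of Baird's star example [4] studied in [1].

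*Does optimism still guarantee stability when this gain is used?*

The answer depends on $g$, and the critical value depends on the dimension. As $d\to\infty$ and exploration vanishes, it tends to $1/(2(1-\gamma))$. In the tabular theory this number separates slow from fast convergence [5]. With function approximation and optimism it separates divergence from stability.

### 1.1 A few cautions

**1.** As in [1], stability means almost sure boundedness. Convergence is not claimed above the threshold.

**2.** The threshold is a worst-case statement. The models that attain it are built for the purpose, and they are large.

### 1.2 Earlier work

The stability theorem of [1] was extended to mean-square bounds by Liu, Xie and Zhang [6]. Mehta and Meyn [7] extended it to a gradient variant, and showed that the projected Bellman equation may have several solutions even for an ideal basis. These results concern scalar gains. For the Zap gain with optimistic training, [1, Thm. 6.5] gives local stability of the mean flow.

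The convergence theories for the gain in (2) [3] and for Zap Q-learning [8] assume that the data do not depend on the estimates. It is known that changing the preconditioner can change whether an algorithm converges: see Lim and Lee [9] and Wu, Greenwald and Parr [10]. Those comparisons are between semi-gradient and value-iteration schemes. We know of no earlier stability criterion for (2) with optimistic training, where the matrix, the parameter and the policy evolve together.

Several ingredients of the proofs are borrowed.

- The estimate of the bootstrap term comes from Tsitsiklis and Van Roy [11]. Lemma 2.2 is the $\varepsilon$-greedy instance of the covariance condition of Melo, Meyn and Ribeiro [12].
- The joint use of $\theta^\intercal S\theta$ and $\log\det S$ comes from the least-squares theory of Lai and Wei [13].
- It is classical that switching between stable spirals can produce an unstable one [14].
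- Differential inclusions were developed for stochastic approximation in [15], and applied to $\varepsilon$-greedy Q-learning in [16].

### 1.3 Overview

Section 2 contains the assumptions and three lemmas. Section 3 treats stability, and Section 4 shows that its threshold and exponent cannot be improved. The proofs of the two theorems are in the Appendix.

## 2 Optimistic Training and the Least-Squares Gain

### 2.1 Assumptions

The first assumption is the rank condition of [1], with uniform exploration.

**(A1)** When the inputs are i.i.d. and uniform, the state process has a single recurrent class $\mathsf X^\circ$. The vectors $\{\psi(z):z\in\mathsf Z^\circ\}$ span $\mathbb R^d$, where $\mathsf Z^\circ=\mathsf X^\circ\times\mathsf U$.

Note that $\mathsf X^\circ$ is closed under every action.

Let $\mathcal F_n$ denote the history up to and including $X_n$. Fix $\varepsilon\in(0,1)$. Given $\mathcal F_n$, the input $U_n$ is uniform with probability $\varepsilon$. Otherwise it is drawn by one of two rules, with $\theta=\theta_n$.

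**$\varepsilon$-greedy.** The input minimizes $Q^\theta(X_n,\cdot)$, with ties broken in any way.

**Tamed Gibbs [1].** The probability of $u$ is proportional to $\exp(-\kappa_\theta Q^\theta(X_n,u))$, where $\kappa_\theta=\kappa_0/\|\theta\|$ for $\|\theta\|\ge1$. The choice of $\kappa_\theta$ inside the unit ball plays no role here.

We regard the first rule as the case $\kappa_0=\infty$. Set
$$p=1-\varepsilon+\frac\varepsilon m<1,\qquad \gamma_\varepsilon=\frac{\gamma}{\sqrt p}.$$

**(A2)** $\gamma_\varepsilon<1$.

This is implied by the condition imposed in [1], namely $\varepsilon<\varepsilon_\gamma:=(1-\gamma)^2/[(1-\gamma)^2+\gamma^2]$.

The results are expressed in terms of
$$\omega=1-2g(1-\gamma_\varepsilon),\qquad \lambda=\frac{\omega d-1}{2}=\frac{d-1}{2}-gd(1-\gamma_\varepsilon).\tag{3}$$
The inequality in the abstract is the statement $\lambda\le0$.

### 2.2 Three lemmas

Denote
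$$q_n=Q^{\theta_n}(Z_n),\qquad y_{n+1}=\underline Q^{\theta_n}(X_{n+1}),\qquad V_n=\theta_n^\intercal S_n\theta_n .$$

**Lemma 2.1.** *Under (A1) there are constants $\nu,c_1,c_2>0$, independent of $\kappa_0$ and the initial condition, for which the following hold almost surely.*

*(i) Each $z\in\mathsf Z^\circ$ is visited at least $\nu(n-k)-o(n)$ times during $[k,n)$, uniformly in $k\le n$.*

*(ii) $c_1nI\le S_n\le c_2nI$ for all large $n$.*

*Proof.* Every action has conditional probability at least $\varepsilon/m$, and $z$ can be reached from every state. Hence there are $M$ and $\delta>0$ such that, given any history, $z$ is visited in the next $M$ steps with probability at least $\delta$. The martingale law of large numbers, applied to blocks of length $M$, gives (i). Part (ii) follows from (i) and the spanning condition. ∎

**Lemma 2.2.** *There is a constant $C$ such that, whenever $\|\theta_n\|\ge1$,*
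$$\mathsf E[q_n^2\mid\mathcal F_n]\ \ge\ p\,\underline Q^{\theta_n}(X_n)^2-C\|\theta_n\|^2/\kappa_0 .$$
*For the $\varepsilon$-greedy policy this holds for every $\theta_n$, without the last term.*

*Proof.* Let $y=\underline Q^{\theta_n}(X_n)$. Uniform exploration contributes at least $(\varepsilon/m)y^2$, and the greedy rule contributes $(1-\varepsilon)y^2$. Under the Gibbs rule the mean of $q_n-y\ge0$ is at most $m\sup_{x\ge0}xe^{-\kappa_\theta x}\le m\|\theta_n\|/\kappa_0$. Now use $q_n^2\ge y^2+2y(q_n-y)$. ∎

**Lemma 2.3.** *For the recursion (2),*
$$\begin{aligned}V_{n+1}-V_n={}&\omega q_n^2+g\gamma_\varepsilon\,(p\,y_{n+1}^2-q_n^2)-g\gamma_\varepsilon\,(q_n-\sqrt p\,y_{n+1})^2\\&+2g\,q_nc(Z_n)+g^2\mathcal D_{n+1}^2\,\psi_n^\intercal S_{n+1}^{-1}\psi_n .\end{aligned}\tag{4}$$

*Proof.* Expanding $\theta_{n+1}^\intercal S_{n+1}\theta_{n+1}$ gives
$$V_{n+1}=V_n+q_n^2+2gq_n\mathcal D_{n+1}+g^2\mathcal D_{n+1}^2\psi_n^\intercal S_{n+1}^{-1}\psi_n .$$
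Substitute $2\gamma qy=\gamma_\varepsilon[q^2+py^2-(q-\sqrt p\,y)^2]$. ∎

## 3 Stability with a Large Gain

**Theorem 3.1.** *Suppose that (A1) and (A2) hold. Consider (2) with $\varepsilon$-greedy training, or with tamed Gibbs training and $\kappa_0$ sufficiently large.*

*(i) If $\lambda\le0$, there is a deterministic constant $B_\Theta$ such that $\limsup_n\|\theta_n\|\le B_\Theta$ almost surely, from each initial condition.*

*(ii) If $\lambda>0$, then $\|\theta_n\|=O(n^\lambda)$ almost surely, from each initial condition.*

The origin of the exponent can be seen in (4). The second term is non-positive on average, by Lemma 2.2, and the last two are negligible when $\theta_n$ and $n$ are large. This leaves $\omega q_n^2$, in which the "1" in $\omega$ comes from the growth of $S_n$.

If $\omega>0$ this term increases $V_n$, but only at the expense of volume, because
$$\frac{q_n^2}{V_n}\le\psi_n^\intercal S_n^{-1}\psi_n\approx\log\frac{\det S_{n+1}}{\det S_n}.$$
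So $V_n$ should grow no faster than $(\det S_n)^\omega\asymp n^{\omega d}$, while $V_n\asymp n\|\theta_n\|^2$. Appendix A turns this into a proof, and uses the third term in (4) to include the case $\lambda=0$.

When $\omega<0$ no determinant is needed, and the bound becomes explicit.

**Proposition 3.2.** *Suppose that (A1) and (A2) hold, that training is $\varepsilon$-greedy, and that $2g(1-\gamma_\varepsilon)>1$. Then, almost surely,*
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}Q^{\theta_n}(Z_k)^2\ \le\ \frac{g^2\|c\|_\infty^2}{2g(1-\gamma_\varepsilon)-1}.$$
*The right side is smallest for $g=1/(1-\gamma_\varepsilon)$, where it equals $\|c\|_\infty^2/(1-\gamma_\varepsilon)^2$.*

As $\varepsilon\to0$ this tends to $\|c\|_\infty^2/(1-\gamma)^2$, the best general bound on the square of the true Q-function.

*Proof.* The estimates are bounded by Theorem 3.1. By Lemma 2.1, the last term in (4) is $O(1/n)$, and so is $y_{n+1}-\underline Q^{\theta_{n+1}}(X_{n+1})$. Lemma 2.2 and the martingale law of large numbers then give
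$$\sum_{k<n}(p\,y_{k+1}^2-q_k^2)\le\sum_{k<n}\big(\mathsf E[q_k^2\mid\mathcal F_k]-q_k^2\big)+O(\log n)=o(n).$$
Since $\omega<0$, we have $\omega q^2+2gqc\le g^2c^2/|\omega|$. Summing (4) gives $V_n\le ng^2\|c\|_\infty^2/|\omega|+o(n)$. Finally, $V_n\ge\sum_{k<n}Q^{\theta_n}(Z_k)^2$. ∎

## 4 Trouble with a Small Gain

### 4.1 The threshold is exact

Under (A2), the inequality $\lambda>0$ requires $d\ge2$.

**Theorem 4.1.** *Fix $d,m,\gamma,\varepsilon,g$ satisfying (A2) and $\lambda>0$. Let $0<\lambda'<\lambda$ and $\delta_0>0$. There is a finite model with $m$ actions and $c\equiv0$, and a $d$-dimensional basis satisfying (A1), with the following properties.*

*(i) There is $\theta_0$ such that (2), started from $(\theta_0,S_0=I)$, satisfies*
$$\mathsf P\{\|\theta_n\|\ge n^{\lambda'}\text{ for all large }n\}\ge1-\delta_0 .$$
*This holds for $\varepsilon$-greedy training, and for tamed Gibbs training with every sufficiently large $\kappa_0$.*

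*(ii) If the inputs are instead i.i.d. and uniform, then (2) converges almost surely to $\theta^*=0$ from each initial condition.*

The basis is ideal, since the true Q-function is zero. Each feature vector is a multiple of a coordinate vector, so $S_n$ is diagonal, as in the tabular case.

Suppose that $\varepsilon<\varepsilon_\gamma$. Combining the theorem with [1, Thm. 6.1] gives three outcomes in a single model:

| Gain | Training | Outcome |
|---|---|---|
| scalar, (1) | tamed Gibbs | bounded |
| matrix, (2) | uniform | convergent |
| matrix, (2) | tamed Gibbs | divergent with probability at least $1-\delta_0$ |

Reducing exploration does not restore the guarantee. If $g=1$ and $\gamma>\frac12+\frac1{2d}$, then $\lambda>0$ for every $\varepsilon$.

### 4.2 The mechanism

The policy trains the coordinates in rotation. While coordinate $k$ is trained, its features are large, and those of coordinate $k+1$ are smaller by a factor $L^{(d-1)/2}$. The matrix gain compensates for this difference in scale. Bootstrapping therefore passes the value held in coordinate $k$ to coordinate $k+1$, magnified by $L^{(d-1)/2}$.

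The policy then turns to coordinate $k+1$. Its entry in $S_n$ grows by a factor of order $L^d$, which shrinks the parameter by $L^{-gd(1-\gamma_\varepsilon)}$. Each stage thus multiplies the parameter by about $L^\lambda$, and the elapsed time by about $L$.

### 4.3 The model

Extend the standard basis of $\mathbb R^d$ by $e_{i+d}=-e_i$, and write $\theta(i)=\theta^\intercal e_i$ for $i\in\mathbb Z_{2d}$. The diagonal entries $S(i)$ of $S$ are indexed modulo $d$.

Transitions are deterministic given the action. Each *episode* passes through a lobby and one of $2d$ rooms, and then returns to the start. A state is *forced* if all actions have the same feature vector and the same successor. A forced state with zero feature vector is a *blank*. Each piece described below is followed by a blank, so there is no bootstrapping from one piece to the next.

**Room $k$.** The parameters are an integer $N$ and a number $L>1$. Define weights, indexed modulo $d$, by
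$$\rho^k_{k+j}=L^{j-d},\qquad1\le j\le d .$$
Thus $\rho^k_k=1$ and $\rho^k_{k+1}=L^{1-d}$. Set $\varphi_i=\sqrt{\rho_i^k}\,e_i$. The room consists of the following pieces, in sequence.

- A *ladder* with rungs $j=1,\dots,N$. At rung $j$, action 1 has feature $-p^{-j/2}\varphi_k$ and leads to the next rung, or out of the ladder if $j=N$. Every other action has feature $\varphi_{k+1}$ and leads out of the ladder.
- A second ladder, with $\varphi_k$ and $\varphi_{k+1}$ exchanged.
- Two consecutive forced states with features $\varphi_{k+1}$ and $\varphi_k$.
- Two consecutive forced states with features $-\varphi_k$ and $\varphi_{k+1}$.
- For each $i=k+2,\dots,k+d-1$, a separate piece consisting of one forced state with feature $\sqrt{N'}\varphi_i$, where $N'=N+3-p^N$.

**The lobby.** The parameters are an integer $M$ and a number $\eta>0$.

A *comparison* of $i$ with $j$ consists of $M$ states, each followed by a blank. At each of them action 1 has feature $-\eta e_i$, and the other actions have feature $-\eta e_j$. The state records how often action 1 is used. Index $i$ wins if this count exceeds $M(p+\varepsilon/m)/2$, and otherwise $j$ wins.

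The lobby makes $2d-1$ comparisons to run through $\mathbb Z_{2d}$, retaining the winner each time. If the final winner is $k$, it then compares $k+1$ with $k-1$. It leads to room $k$ if $k+1$ wins, and to room $k-1$ otherwise.

Episodes have bounded length, and the features of each room span $\mathbb R^d$. So (A1) holds. The analysis is in Appendix B.

## 5 Conclusions and Open Questions

The stability that optimism provides survives the least-squares gain only if the parameter adapts quickly enough relative to the matrix. The condition $g\ge1/(2(1-\gamma_\varepsilon))$ is necessary and sufficient for a guarantee in every dimension, and twice this value is best in Proposition 3.2. Three questions remain.

**1.** Is there a similar threshold for the stochastic Newton–Raphson gain under optimistic training? That matrix is not symmetric, so Lemma 2.3 has no immediate counterpart.

**2.** How does the threshold change if the number of states is bounded in terms of $d$?

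**3.** Which further assumptions give convergence of (2) above the threshold? The multiple equilibria found in [7] are equilibria for this gain as well.

# Appendix

## A Stability with a Large Gain

*Proof of Theorem 3.1.* Fix $B\ge1$, to be chosen later. Call $[k,n]$ an *excursion* if $\|\theta_j\|\ge B$ for $k\le j\le n$.

The constants below are deterministic, and do not depend on $B$, $\kappa_0$ or the initial condition. The estimates hold on every excursion that begins at or after an almost surely finite time $n_0$. By Lemma 2.1, on such an excursion
$$V_j\asymp j\|\theta_j\|^2,\qquad\|\theta_{j+1}-\theta_j\|\le C\|\theta_j\|/j,\qquad V_{j+1}/V_j=1+O(1/j).\tag{5}$$

Define
$$a_j=\frac{q_j^2}{V_j},\qquad b_j=\frac{p\,\underline Q^{\theta_j}(X_j)^2}{V_j},\qquad r_j=\frac{(q_j-\sqrt p\,y_{j+1})^2}{V_j},$$
each taken to be zero if $\theta_j=0$. By (5), $p\,y_{j+1}^2/V_j=b_{j+1}+O(j^{-2})$. Dividing (4) by $V_j$ and using $\log x\le x-1$ gives
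$$\log\frac{V_{j+1}}{V_j}\le\omega^+a_j+g\gamma_\varepsilon(b_{j+1}-a_j)-g\gamma_\varepsilon r_j+\frac C{Bj}+\frac C{j^2},\tag{6}$$
where $\omega^+=\max(\omega,0)$. We sum the first three terms over $k\le j<n$.

**1. The determinant.** By the Cauchy–Schwarz inequality, $a_j\le\psi_j^\intercal S_j^{-1}\psi_j=O(1/j)$. Also $\det S_{j+1}=(1+\psi_j^\intercal S_j^{-1}\psi_j)\det S_j$. Hence
$$\sum a_j\le\log\frac{\det S_n}{\det S_k}+C\le d\log\frac nk+C .$$

**2. Optimism.** At all times, $a_j$ and $b_j$ are bounded by $\max_z\|\psi(z)\|^2/\lambda_{\min}(S_j)$. This bound is $\mathcal F_j$-measurable and almost surely square summable. So the martingale $\sum_j(\mathsf E[a_j\mid\mathcal F_j]-a_j)$ converges, and we may assume that its oscillation after $n_0$ is at most one.

Lemma 2.2 gives $b_j\le\mathsf E[a_j\mid\mathcal F_j]+C/(\kappa_0j)$ on the excursion. Shifting the index,
$$\sum(b_{j+1}-a_j)\le\frac C{\kappa_0}\log\frac nk+C .$$

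**3. The square term.** Let $|\theta|_\circ=\max_{z\in\mathsf Z^\circ}|Q^\theta(z)|$, which is a norm by (A1). Consider a window $[l,(1+h)l]$ inside the excursion, with $0<h\le1$, and let $z$ attain the maximum for $\theta_l$.

At each visit to $z$ the next state lies in $\mathsf X^\circ$. At such a time $j$ in the window, (5) gives
$$|q_j-\sqrt p\,y_{j+1}|\ge(1-\sqrt p)\,|\theta_l|_\circ-Ch\|\theta_l\| .$$
Fix $h$ so small that the right side is at least a fixed positive multiple of $\|\theta_l\|$.

By Lemma 2.1 there are at least $\nu hl/2$ such visits, and $V_j\le Cl\|\theta_l\|^2$ throughout the window. So each window contributes at least a fixed positive amount to $\sum r_j$. Dividing the excursion into windows, we obtain $\delta>0$ with
$$g\gamma_\varepsilon\sum r_j\ge2\delta\log\frac nk-C .$$

**4. Conclusion.** Summing (6),
$$\log\frac{V_n}{V_k}\le\Big(\omega^+d-2\delta+\frac CB+\frac C{\kappa_0}\Big)\log\frac nk+C .$$
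Take $B$ and $\kappa_0$ large enough that $C/B+C/\kappa_0\le\delta$. By (5),
$$\|\theta_n\|^2\le C\|\theta_k\|^2\,(n/k)^{\omega^+d-1-\delta}.\tag{7}$$
A maximal excursion that begins at a sufficiently late time $k$ has $\|\theta_k\|\le2B$.

If $\lambda\le0$, then $\omega^+d\le1$ and the exponent in (7) is negative. Every excursion therefore ends, and all late ones are bounded by $2\sqrt C\,B$. This proves (i). If $\lambda>0$, the exponent is less than $2\lambda$, which proves (ii). ∎

## B Divergence with a Small Gain

### B.1 The mean flow in a room

Fix $\theta$ and a room $k$, and set $w_i=\theta^\intercal\varphi_i$. Action 1 is the unique greedy action on all rungs of both ladders exactly when $\theta$ lies in the open cone
$$\mathcal C_k=\{p^{-j/2}w_k+w_{k+1}>0\text{ and }p^{-j/2}w_{k+1}+w_k>0\text{ for }1\le j\le N\}.$$
This cone contains every $\theta$ for which $\theta(k)$ and $\theta(k+1)$ are non-negative and not both zero.

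Suppose that $\theta\in\mathcal C_k$ is frozen and that training is $\varepsilon$-greedy. Action 1 is then taken at rung $j$ with probability $p^j$. The expected contribution of the first ladder to $\sum\psi\psi^\intercal$ is
$$N\varphi_k\varphi_k^\intercal+(1-p^N)\varphi_{k+1}\varphi_{k+1}^\intercal .$$
Each rung $j<N$ contributes $\gamma_\varepsilon w_k\varphi_k$ to the expected bootstrap term. Adding the other pieces, the expected totals for the room are
$$\mathsf E\sum\psi\psi^\intercal=N'\operatorname{diag}(\rho^k),$$
$$\mathsf E\sum\psi\mathcal D=-N'\operatorname{diag}(\rho^k)\theta+\gamma_\varepsilon(N-1)(w_k\varphi_k+w_{k+1}\varphi_{k+1})+\gamma(w_k\varphi_{k+1}-w_{k+1}\varphi_k).$$

Let an episode last $N'$ units of time. These totals define a vector field $F_k$ for $\mathbf x=(\theta,S)\in\mathbb R^d\times(0,\infty)^d$. In the coordinates $w_i$ and $v_i=S(i)/\rho_i^k$, it is given by $\dot v_i=1$ and
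$$\dot w_k=\frac{-aw_k-\beta w_{k+1}}{v_k},\qquad\dot w_{k+1}=\frac{-aw_{k+1}+\beta w_k}{v_{k+1}},\qquad\dot w_i=-\frac{gw_i}{v_i}\ \text{ for the other } i,\tag{8}$$
where
$$a=g\Big(1-\gamma_\varepsilon\frac{N-1}{N'}\Big),\qquad\beta=\frac{g\gamma}{N'} .$$

As $N\to\infty$ we have $a\to g(1-\gamma_\varepsilon)$ and $\beta\to0$. **Fix $N$** so that $\beta\le\frac14$ and $\lambda_N:=\frac{d-1}2-ad>\lambda'$. Then $0<a<\frac12$. Set $\bar T=2e^{2/\beta}$, which does not depend on $L$.

**Lemma B.1.** *Solve (8) from $w_k=1$, $w_{k+1}=0$, $v_k=\xi\in(0,1]$ and $v_{k+1}=1$. The first zero $T$ of $w_k$ satisfies $3<T\le\bar T$. Moreover, $w_{k+1}>0$ on $(0,T]$, and*
$$w_{k+1}(T)\ge\frac{\xi^a}{2\sqrt{1+\bar T}} .$$

*Proof.* Let $\tau$ denote time. Positivity of $w_{k+1}$ up to time $T$ follows from its equation. Hence, on this interval,
$$w_k\le(\xi/v_k)^a\le\xi^a\tau^{-a},\qquad w_{k+1}\le\beta\int_0^\tau w_k\le2\beta\xi^a\tau^{1-a}.$$
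The derivative of $(v_k/\xi)^aw_k$ is $-\beta\xi^{-a}v_k^{a-1}w_{k+1}$, which is at least $-2\beta^2$. So $(v_k/\xi)^aw_k\ge\frac12$ on $[0,3]$, and $T>3$.

Let $W$ and $\phi$ be the squared length and the polar angle of $(\sqrt{v_k}\,w_k,\sqrt{v_{k+1}}\,w_{k+1})$. From (8),
$$\dot W=(1-2a)(w_k^2+w_{k+1}^2)\ge0,$$
$$\dot\phi=\frac\beta{\sqrt{v_kv_{k+1}}}-\Big(\frac12-a\Big)\Big(\frac1{v_k}-\frac1{v_{k+1}}\Big)\sin\phi\cos\phi\ \ge\ \frac\beta{1+\tau}-\frac1{4\tau^2}.$$
Integrating the second relation from time 1 gives $\beta\log\frac{1+T}2\le\frac\pi2+\frac14<2$. Hence $T\le\bar T$. The first relation gives $(1+T)\,w_{k+1}(T)^2=W(T)\ge W(3)\ge\xi^{2a}/4$. ∎

Set
$$\Gamma=\frac{L^{\lambda_N}}{4\sqrt{1+\bar T}},\qquad\Lambda=(\bar T+3)L .$$
**Fix $L\ge2$** so large that $\Gamma\ge2$ and $\log\Gamma/\log\Lambda>\lambda'$.

### B.2 From one room to the next

For $\delta_1>0$, let the *gate* $\mathcal G_k$ be the set of $(\theta,S)$ such that:

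- $\theta(k)>0$, and $|\theta(i)|\le\delta_1\theta(k)$ for $i\not\equiv k\pmod d$;
- the largest of the $d$ numbers $S(i)/\rho_i^{k-1}$ is at most twice the smallest.

The *size* of a point of $\mathcal G_k$ is $s=S(k+1)/\rho^k_{k+1}$. The point is *normalized* if $\theta(k)=s=1$. Normalized points form a compact set.

A path from a normalized point of $\mathcal G_k$ *completes a stage* when it reaches the interior of $\mathcal G_{k+1}$, with $\theta(k+1)>\Gamma$ and with size in $(2,\Lambda)$. These are open conditions.

**Reference paths.** We have $\rho_i^k=\rho_i^{k-1}/L$ for $i\not\equiv k$, and $\rho_k^k=L^{d-1}\rho_k^{k-1}$. So at a normalized point, the coordinates of room $k$ satisfy
$$v_{k+1}=1,\qquad\tfrac12L^{-d}\le v_k\le2L^{-d},\qquad\tfrac12\le v_i\le2\quad(i\not\equiv k).$$
A *reference path* starts from such a point with $\theta=e_k$, and follows $F_k$ until the time $T$ of Lemma B.1. At that time $\theta$ is a multiple of $e_{k+1}$, and
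$$\theta(k+1)=L^{(d-1)/2}w_{k+1}(T)\ge\frac{L^{\lambda_N}}{3\sqrt{1+\bar T}}>\Gamma .$$
Every $v_i$ then lies in $[T,T+2]$. Their ratios are therefore at most $5/3$, and the new size $Lv_{k+2}$ lies in $[3L,(\bar T+2)L]$. So each reference path completes a stage.

**The choice of room.** For $\delta\ge0$, let $\mathcal K_\delta(\theta)$ be the set of rooms $k$ for which one of the following pairs of inequalities holds, each to within $\delta\|\theta\|$:
$$\theta(k)\ge\max_i\theta(i)\ \text{ and }\ \theta(k+1)\ge\theta(k-1);$$
$$\theta(k+1)\ge\max_i\theta(i)\ \text{ and }\ \theta(k)\ge\theta(k+2).$$
The relation $k\in\mathcal K_\delta(\theta)$ is closed in $(\theta,\delta)$.

Along a reference path, $\mathcal K_0$ equals $\{k-1,k\}$ at the start, $\{k\}$ for $0<\tau<T$, and $\{k,k+1\}$ at the end. In each case $\theta\in\mathcal C_j$ for all $j\in\mathcal K_0(\theta)$.

The union of the reference paths is compact. It therefore has a bounded open neighborhood $\mathcal O$ with the following properties on its closure: $\theta\ne0$, $S>0$, and, for all small $\delta$,
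$$j\in\mathcal K_\delta(\theta)\ \Longrightarrow\ \text{the inequalities defining }\mathcal C_j\text{ hold with a fixed positive margin.}\tag{9}$$

**Approximate paths.** For a right-continuous path $\mathbf x_\tau$, let $\zeta$ be the smaller of $\bar T+1$ and its exit time from $\mathcal O$. Call it a *$\delta$-path* if there are pmfs $\chi_\tau$ on the rooms, measurable in $\tau$, such that $\chi_\tau(\mathcal K_\delta(\theta_\tau))\ge1-\delta$ for almost every $\tau<\zeta$, and
$$\Big\|\mathbf x_\tau-\mathbf x_0-\int_0^\tau\sum_j\chi_t(j)F_j(\mathbf x_t)\,dt\Big\|\le\delta,\qquad\tau\le\zeta .\tag{10}$$

**Lemma B.2.** *There are $\delta_1>0$ and $\delta>0$ such that every $\delta$-path from a normalized point of a gate completes a stage before time $\zeta$.*

*Proof.* **1. The case $\delta=0$.** Set $H_k=\theta(k+1)-\theta(k-1)$. Near the ray through $e_k$, the set $\mathcal K_0$ is $\{k-1\}$ when $H_k<0$ and $\{k\}$ when $H_k>0$. By (8), on this ray $H_k$ has a strictly positive derivative under both $F_{k-1}$ and $F_k$. So the switching surface is crossed transversally, whatever mixture of the two is used on it.

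For small $\delta_1$, a $0$-path from $\mathcal G_k$ therefore follows $F_{k-1}$ for a time $O(\delta_1)$, possibly zero, and then follows $F_k$. By continuous dependence it stays near the reference path with the same initial $S$, until it crosses $\{H_{k+1}=0\}$ transversally. As $\delta_1\to0$, the time and place of this crossing converge uniformly to those of the reference path.

It remains to check that the other coordinates are small enough at the crossing. We claim that
$$|\theta(i)|\le\delta_1\qquad\text{for all }i\not\equiv k+1\pmod d .$$
If $d=2$, the equation $H_{k+1}=0$ says that $\theta(k)=0$. If $d\ge3$, there are two phases.

- Under $F_{k-1}$, no coordinate other than $k-1$ and $k$ increases in modulus. This phase, if present, ends with $\theta(k-1)=\theta(k+1)$.
- Under $F_k$, no coordinate other than $k$ and $k+1$ increases in modulus. This phase ends with $\theta(k)=\theta(k+2)$.

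The claim follows. Since $\theta(k+1)>\Gamma\ge2$, the stage is complete. Fix such a $\delta_1$.

**2. Small $\delta>0$.** Suppose that there are $\delta^l$-paths $\mathbf x^l$, with $\delta^l\to0$, that do not complete a stage before their times $\zeta^l$.

The integrals in (10), stopped at $\zeta^l$, are uniformly Lipschitz. So along a subsequence the starting gate is fixed, the stopped paths converge uniformly to some $\mathbf x$, the times $\zeta^l$ converge to some $\zeta^\infty$, and the $\chi^l$ converge weak$^*$ to some $\chi$.

The limit satisfies (10) with $\delta=0$ on $[0,\zeta^\infty]$. If $j\notin\mathcal K_0(\theta_\tau)$, then $\chi^l_t(j)\le\delta^l$ for almost every $t$ near $\tau$ and all large $l$. So $\chi_\tau$ is supported on $\mathcal K_0(\theta_\tau)$ almost everywhere. Also, either $\zeta^\infty=\bar T+1$ or $\mathbf x_{\zeta^\infty}\notin\mathcal O$.

Thus $\mathbf x$ is a $0$-path with $\zeta\le\zeta^\infty$, and it completes a stage at some time $\tau^*<\zeta^\infty$. The conditions are open, so $\mathbf x^l$ also completes a stage at $\tau^*<\zeta^l$ for large $l$. This is a contradiction. ∎

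**Fix $\delta_1$ and $\delta$** as in the lemma, with $\delta$ also small enough for (9).

### B.3 Proof of Theorem 4.1

**Part (i).** Suppose that an episode begins with $(\theta_n,S_n)\in\mathcal G_k$, with size $s$ and $\theta_n(k)=b$. From then on, observe $\mathbf x=(\theta/b,S/s)$ at the start of each episode. Hold each observation for a time $N'/s$ to obtain a path $\mathbf x_\tau$.

We show that this is a $\delta$-path with high probability when $s$, $b$ and $\kappa_0$ are large. Consider an episode that begins with $\mathbf x\in\mathcal O$. During the episode $\mathbf x$ changes by $O(1/s)$. Let $\delta'\in(0,\delta)$. In the next three steps, $C$ depends only on the rooms, $g$ and $\mathcal O$.

*The room selected.* Consider a comparison in which $|\theta(i)-\theta(j)|>\delta\|\theta\|/(2d)$. For large $s$, $b$ and $\kappa_0$, the conditional probability of action 1 at each of its states is within $(1-\varepsilon)/4$ of $p$ if $\theta(i)>\theta(j)$, and of $\varepsilon/m$ otherwise. Note that $p-\varepsilon/m=1-\varepsilon$.

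By the Azuma–Hoeffding inequality we can choose $M$, independently of $\eta$, so that with probability at least $1-\delta'$ all such comparisons in the episode are decided correctly. On that event the room selected lies in $\mathcal K_\delta(\theta)$.

*The lobby.* It changes $\mathbf x$ by at most $CM\eta^2/s$.

*The room.* Any room changes $\mathbf x$ by at most $C/s$. In a room $j\in\mathcal K_\delta(\theta)$, (9) shows that action 1 has probability $p+o(1)$ at every rung. By Section B.1 the mean change is then $(N'/s)(F_j(\mathbf x)+o(1))$. Here $o(1)\to0$ uniformly as $s,b,\kappa_0\to\infty$.

Let $\chi$ be the conditional law of the room selected. The conditional mean change over the episode is
$$\frac{N'}s\Big[\sum_j\chi(j)F_j(\mathbf x)+E\Big],\qquad\|E\|\le C\delta'+CM\eta^2+o(1).$$
Choose $\delta'$, then $M$, then $\eta$, and then lower bounds on $s$, $b$ and $\kappa_0$, so that these errors and the interpolation error contribute at most $\delta/2$ to (10).

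What remains is a martingale with $O(s)$ increments, each of order $1/s$. By Doob's inequality it exceeds $\delta/2$ with probability at most $C'/s$. By Lemma B.2, with conditional probability at least $1-C'/s$ the algorithm completes a stage without leaving $\mathcal O$. The argument can be restarted at the first episode at which this happens.

Now start at the beginning of an episode, from a point of $\mathcal G_1$ with $\theta_0=b_0e_1$ and size $s_0$, where $b_0$ and $s_0$ are large. After $j$ stages we have
$$b\ge\Gamma^jb_0,\qquad 2^js_0\le s\le\Lambda^js_0 .$$
The probability that some stage fails is therefore at most $2C'/s_0$, which is at most $\delta_0$ for large $s_0$.

Suppose that no stage fails. Episodes have bounded length, so stage $j+1$ ends by a time $n\le C''\Lambda^j$. During this stage $\|\theta_n\|\ge c'\Gamma^j$ for a constant $c'>0$, since $\theta\ne0$ on the closure of $\mathcal O$. Hence
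$$\liminf_{n\to\infty}\frac{\log\|\theta_n\|}{\log n}\ge\frac{\log\Gamma}{\log\Lambda}>\lambda' .$$

Finally, replace $\psi$ by $S_0^{-1/2}\psi$ and $\theta$ by $S_0^{1/2}\theta$. This makes $S_0=I$, and leaves the Q-values and their updates unchanged. The Gibbs inverse temperature changes by a bounded factor, which is absorbed by increasing $\kappa_0$ and $b_0$.

**Part (ii).** Let the inputs be uniform, and first freeze $\theta$. We claim that, summing over one episode,
$$\mathsf E\sum q_n\mathcal D_{n+1}\le-(1-\gamma_\varepsilon)\,\mathsf E\sum q_n^2\le-c''\|\theta\|^2,\qquad c''>0 .\tag{11}$$
The second inequality follows from (A1). For the first, the term $\gamma q_ny_{n+1}$ is non-zero in only two situations.

- At the first state of a forced pair, $y_{n+1}=q_{n+1}$. Then $\gamma q_ny_{n+1}\le\gamma_\varepsilon(q_n^2+q_{n+1}^2)$.
- When action 1 is taken at a rung $j<N$, $y_{n+1}$ is either $q_n/\sqrt p$ or the Q-value $w$ of leaving the ladder. In both cases $\gamma q_ny_{n+1}\le\gamma_\varepsilon(q_n^2+\frac12w^2)$. With probability at least $\frac12$ the next action is not action 1, and then $q_{n+1}=w$.

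No term $q_n^2$ is used twice. So $\mathsf E\sum\gamma q_ny_{n+1}\le\gamma_\varepsilon\mathsf E\sum q_n^2$, which proves (11).

The episodes are i.i.d., so $S_n/n\to R$ almost surely for a positive definite matrix $R$. If $\theta_n=0$ at some time, it remains zero. Otherwise set $W_n=\theta_n^\intercal R\theta_n$. Then
$$\log\frac{W_{n+1}}{W_n}\le\frac{2g}n\Big(\frac{q_n\mathcal D_{n+1}}{W_n}+o(1)\Big).$$
In an episode that begins at time $n$, freezing $\theta$ and the factor $1/n$ introduces an error $O(n^{-2})$. By (11), the frozen sum of the main terms has conditional mean at most a fixed negative multiple of $1/n$. Its deviations from this mean are $O(1/n)$, so they form a convergent martingale. Episodes have bounded length, so $\log W_n\to-\infty$, and $\theta_n\to0$. ∎

## References

[1] S. Meyn. Stability of Q-learning through design and optimism. arXiv:2307.02632, 2023. See also: The projected Bellman equation in reinforcement learning, *IEEE Trans. Automat. Control*, 2024.

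[2] C. Watkins and P. Dayan. Q-learning. *Machine Learning* 8, 1992.

[3] D. Choi and B. Van Roy. A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning. *Discrete Event Dyn. Syst.* 16, 2006.

[4] L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.

[5] A. Devraj and S. Meyn. Fastest convergence for Q-learning. arXiv:1707.03770, 2017.

[6] X. Liu, Z. Xie and S. Zhang. Linear Q-learning does not diverge in $L^2$: convergence rates to a bounded set. *ICML*, 2025. arXiv:2501.19254.

[7] P. Mehta and S. Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.

[8] S. Chen, A. Devraj, F. Lu, A. Bušić and S. Meyn. Zap Q-learning with nonlinear function approximation. *NeurIPS*, 2020.

[9] H.-D. Lim and D. Lee. Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865, 2025.

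[10] Z. Wu, A. Greenwald and R. Parr. A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. arXiv:2501.01774, 2025.

[11] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42, 1997.

[12] F. Melo, S. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. *ICML*, 2008.

[13] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 1982.

[14] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[15] M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 2005.

[16] A. Gopalan and G. Thoppe. Demystifying approximate value-based RL with $\varepsilon$-greedy exploration: a differential inclusion view. arXiv:2205.13617.
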